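\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Isosceles triangles and nonconvex alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drusvyatskiy, Ioffe and Lewis showed that alternating projections between two closed sets converge linearly near a point of intrinsic transversality. We prove their theorem, with its rate, from the intermediate value theorem and the symmetry of an isosceles triangle. An elementary variant gives the same rate for each single projection. Neither argument uses slopes, subdifferentials or Ekeland's principle.
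\end{abstract}

\section{Transversality}
Two smooth curves in the plane cross {\em transversally} when their normal lines at the crossing point differ. Phrased in terms of normals, the idea extends to arbitrary closed sets, because normals can be defined through nearest points.

Let $\E$ be a Euclidean space, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For a nonempty closed set $X\subset\E$ and a point $m\in\E$, write $d(m,X)$ for the distance from $m$ to $X$, and $P_X(m)$ for the nonempty set of points of $X$ attaining that distance. Whenever $x\in P_X(m)$, the vectors on the ray $\R_+(m-x)$ are {\em proximal normals} to $X$ at $x$. The {\em normal cone} $N_X(x)$ collects all limits of proximal normals at points of $X$ tending to $x$; see \cite{VA}. Closed sets $X$ and $Y$ are {\em transversal} at $z\in X\cap Y$ if the cones $N_Y(z)$ and $-N_X(z)$ share no nonzero vector.

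Our proof of the main theorem needs just one fact about normal cones, and it is part of the definition:
\begin{equation}\label{normal}
x\in P_X(m)\quad\Longrightarrow\quad \R_+(m-x)\subset N_X(x).
\end{equation}

\section{Alternating projections}
To find a common point of $X$ and $Y$, the {\em method of alternating projections} starts from $x_0\in X$ and, at iteration $n=0,1,2,\ldots$, selects any points
\[
y_n\in P_Y(x_n)\qquad\mbox{and}\qquad x_{n+1}\in P_X(y_n).
\]
A sequence converges with {\em R-linear rate} $q\in[0,1)$ if the distance from its $n$th term to its limit is at most a constant times $q^n$. The following result is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}, and appeared first in the thesis \cite{thesis}.

\begin{thm}\label{basic}
Let the closed sets $X,Y\subset\E$ be transversal at $z$. Then every sequence of alternating projections beginning close enough to $z$ converges R-linearly to a point of $X\cap Y$.
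\end{thm}

Their main theorem \cite[Theorem 6.1]{DIL}, which we prove as Theorem \ref{main}, weakens the hypothesis to ``intrinsic'' transversality and specifies the rate.

Earlier nonconvex results restricted the shape of the sets. Lewis and Malick \cite{LM} treated manifolds, and Lewis, Luke and Malick \cite{LLM} required one set to be super-regular. The latter argument, retold in \cite[Section 2]{DL}, studies the triangle formed by three consecutive iterates: transversality controls one angle, and super-regularity another.

To dispense with super-regularity, the proof in \cite{DIL} turns to variational analysis. It combines an error bound in terms of slope, the identification of the limiting slope with the least norm of a subgradient, and subdifferential calculus, arriving at a ``distance decrease'' theorem. Noll and Rondepierre recover linear convergence in a wider framework, by appealing to that same argument \cite[Proposition 8]{NR}. The most economical previous proof that we know is by Bui, Loxton and Moeini \cite[Theorem 2, Lemma 7 and Theorem 13]{BLM}. They derive distance decrease, in Hilbert space, from Ekeland's principle and the fuzzy sum rule for proximal subgradients.

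We return to a triangle, but a different one. On the segment from $x_n$ to $y_n$ there is a point equally far from the two sets. That point and its nearest points in the two sets form an isosceles triangle whose legs are normals. Intrinsic transversality says that one of the base angles is large. The base angles are equal, so both are large, and hence the base is short. Sections \ref{triangle} and \ref{result} give the details, which amount to the whole proof.

Points equidistant from a point of $X$ and a point of $Y$ already occur in the characterizations of transversality properties by Kruger, Luke and Thao \cite{KLT}, Kruger \cite{K}, and Thao, Bui, Cuong and Verhaegen \cite{TBCV}. What appears to be new is to locate such a point between two iterates and read off the contraction from it.

The rate can be counted in two ways. In \cite{DIL}, as above, an iteration consists of two projections. The estimate proved there, however, applies to each projection separately, and \cite{BLM} states the theorem in that stronger form. Section \ref{single} proves the stronger form too, by projecting another point of the same segment.

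\section{Intrinsic transversality}
We recall the hypothesis introduced in \cite{thesis,DIL}. Write $\widehat v=v/|v|$ for $v\ne0$, and $B_\epsilon(z)$ for the open ball with center $z$ and radius $\epsilon$.

\begin{defn}\label{intrinsic}
{\rm
Closed sets $X,Y\subset\E$ are {\em intrinsically transversal} at $z\in X\cap Y$, with {\em constant} $\kappa\in(0,1]$, if for some $\epsilon>0$ the inequality
\[
\max\Big\{d\big(\widehat{x-y},N_Y(y)\big),\ d\big(\widehat{x-y},-N_X(x)\big)\Big\}~\ge~\kappa
\]
holds for all $x\in X\setminus Y$ and $y\in Y\setminus X$ in $B_\epsilon(z)$.
}
\end{defn}

Exchanging $X$ and $Y$ leaves this condition unchanged. The next observation, from \cite[Section 3]{DIL}, serves only to deduce Theorem \ref{basic} from the main result.

\begin{prop}\label{implies}
Closed sets that are transversal at a point are intrinsically transversal there, with some constant.
\end{prop}

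\pf
Otherwise there are points $x_k\in X$ and $y_k\in Y$ tending to the given point $z$, and unit vectors $u_k$ whose distances to $N_Y(y_k)$ and to $-N_X(x_k)$ tend to zero. Limits of normals are normals, so any cluster point of $(u_k)$ is a unit vector in both $N_Y(z)$ and $-N_X(z)$. This contradicts transversality.
\finpf

\section{An isosceles triangle}\label{triangle}
Let $X,Y,z,\kappa,\epsilon$ be as in Definition \ref{intrinsic}. We study a single projection:
\begin{equation}\label{setting}
x\in X\cap B_{\epsilon/2}(z),\qquad y\in P_Y(x),\qquad \rho=|x-y|.
\end{equation}
First we restate the hypothesis in terms of two rays.

\begin{lem}\label{rays}
In the setting \eqref{setting}, suppose $y\notin X$. If points $m\in\E$ and $w\in P_X(m)$ satisfy $|w-x|<\rho$, then the vector $u=\widehat{w-y}$ satisfies
\[
\max\Big\{d\big(u,\R_+(x-y)\big),\ d\big(u,\R_+(w-m)\big)\Big\}~\ge~\kappa.
\]
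\end{lem}

\pf
Since $\rho=d(x,Y)\le|x-z|<\epsilon/2$, we have $w\notin Y$ and $w,y\in B_\epsilon(z)$. So Definition \ref{intrinsic} applies to the pair $w,y$. By \eqref{normal}, the two rays lie in $N_Y(y)$ and $-N_X(w)$ respectively.
\finpf

\begin{thm}[Contraction]\label{step}
In the setting \eqref{setting}, we have
\[
d(y,X)~\le~\sqrt{1-\kappa^2}\,\rho.
\]
\end{thm}

\pf
We may suppose $y\notin X$. The continuous function $d(\cdot,X)-|\cdot-\,y|$ is then negative at $x$ and positive at $y$, so it vanishes at a point $m$ of the open segment between them. Choose $w\in P_X(m)$, and set
\[
r~=~|w-m|~=~|m-y|~>~0.
\]
Since $r=d(m,X)\le|m-x|=\rho-r$, we have $2r\le\rho$.

In terms of the unit vectors $a=\widehat{x-y}$ and $b=\widehat{w-m}$,
\[
w-y=r(a+b)\qquad\mbox{and}\qquad w-x=rb-(\rho-r)a.
\]
As $w\ne y$, the first equation shows $b\ne-a$, and the second then shows $|w-x|<\rho$. Thus Lemma \ref{rays} applies, with $u=\widehat{a+b}$.

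Put $s=\frac12|a+b|$. Then $\ip{u}{a}=\ip{u}{b}=s$, which expresses the equality of the base angles, and so
\[
|u-sa|^2~=~|u-sb|^2~=~1-s^2.
\]
The lemma therefore gives $1-s^2\ge\kappa^2$, and we conclude
\[
d(y,X)~\le~|w-y|~=~2rs~\le~\sqrt{1-\kappa^2}\,\rho,
\]
as claimed.
\finpf

\section{Main result}\label{result}
It remains to sum a geometric series.

\begin{thm}[Linear convergence]\label{main}
Let the closed sets $X,Y\subset\E$ be intrinsically transversal at $z\in X\cap Y$, with constant $\kappa$. Whenever $x_0$ is close enough to $z$, the alternating projection sequences $(x_n)$ and $(y_n)$ converge to a common limit in $X\cap Y$ with R-linear rate $1-\kappa^2$, and hence with rate $1-c^2$ for every $c\in(0,\kappa)$.
\end{thm}

\pf
Let $q=\sqrt{1-\kappa^2}$, take $\epsilon$ from Definition \ref{intrinsic}, and suppose
\[
\delta~=~|x_0-z|~<~\tfrac14(1-q)\epsilon.
\]
Relabel $x_0,y_0,x_1,y_1,\ldots$ as $p_0,p_1,p_2,p_3,\ldots$. We claim
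\[
|p_{k+1}-p_k|~\le~q^k\delta\qquad(k=0,1,2,\ldots).
\]
For $k=0$ this holds because $z\in Y$. If it holds for all indices up to $k$, then
\[
|p_k-z|~\le~\delta+\frac{\delta}{1-q}~<~\frac\epsilon2.
\]
Theorem \ref{step}, with $X$ and $Y$ exchanged when $k$ is odd, now gives
$|p_{k+2}-p_{k+1}|\le q|p_{k+1}-p_k|$, completing the induction.

The sequence $(p_k)$ is therefore Cauchy. Its limit $\bar p$ lies in both of the closed sets $X$ and $Y$, and
\begin{equation}\label{tail}
|p_k-\bar p|~\le~\frac{\delta}{1-q}\,q^k.
\end{equation}
Since $x_n=p_{2n}$, $y_n=p_{2n+1}$ and $q^2=1-\kappa^2$, the theorem is proved.
\finpf

Starting in $X$ is no restriction, since projecting onto either set at most doubles the distance to $z$. Together with Proposition \ref{implies}, the theorem yields Theorem \ref{basic}.

\section{The rate per projection}\label{single}
Weighting the choice of $m$ removes the square root from Theorem \ref{step}. The argument uses only Lemma \ref{rays}. As in \cite{DIL,BLM}, the aim is to find a better point of $X$ at distance at least $\kappa\rho$ from $x$. We use two classical devices: a distance penalty, as in \cite{HU}, and the majorization of a sum of distances by a quadratic, which underlies Weiszfeld's algorithm \cite{W}. The last display of the proof follows \cite[Lemma 7]{BLM}.

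\begin{thm}[Weighted contraction]\label{weighted}
In the setting \eqref{setting}, we have
\[
d(y,X)~\le~(1-\kappa^2)\rho.
\]
\end{thm}

\pf
Again suppose $y\notin X$. Fix $\eta>0$ and define $h(v)=\sqrt{|v-x|^2+\eta^2}$. The continuous coercive function $v\mapsto|v-y|+\kappa h(v)$ has a minimizer $w$ over $X$. Comparing $w$ with $x$ shows
\[
d(y,X)~\le~|w-y|~\le~\rho+\kappa\eta-\kappa|w-x|.
\]
Since $\eta$ is arbitrary, it suffices to prove $|w-x|\ge\kappa\rho$. As $\kappa\le1$, we may assume $|w-x|<\rho$.

Set $\alpha=|w-y|>0$ and $\beta=h(w)>|w-x|$. For every $v\in X$, the inequality $t^2-\tau^2\ge2\tau(t-\tau)$ and the choice of $w$ give
\[
\frac{|v-y|^2-\alpha^2}{\alpha}+\kappa\,\frac{h(v)^2-\beta^2}{\beta}
~\ge~2\big(|v-y|-\alpha\big)+2\kappa\big(h(v)-\beta\big)~\ge~0.
\]
The left-hand side vanishes at $v=w$, and it differs by a constant from $\lambda|v-m|^2$, where
\[
\lambda=\frac1\alpha+\frac\kappa\beta
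\qquad\mbox{and}\qquad
m=\frac1\lambda\Big(\frac1\alpha\,y+\frac\kappa\beta\,x\Big).
\]
Hence $w\in P_X(m)$. Moreover, the vector $u=\widehat{w-y}$ satisfies
\[
|u-\lambda(w-m)|~=~\frac\kappa\beta\,|w-x|~<~\kappa.
\]
In Lemma \ref{rays}, it must therefore be the first distance that is at least $\kappa$. With $a=\widehat{x-y}$, we obtain
\[
\kappa~\le~d(u,\R_+a)~=~d(a,\R_+u)~\le~\Big|a-\frac{w-y}{\rho}\Big|~=~\frac{|w-x|}{\rho}.
\]
The first equality holds because the distance from one unit vector to the ray through another depends only on their inner product.
\finpf

\begin{cor}
Under the hypotheses of Theorem \ref{main}, for $x_0$ close enough to $z$, the interlaced sequence $x_0,y_0,x_1,y_1,\ldots$ itself converges to a point of $X\cap Y$ with R-linear rate $1-\kappa^2$.
\end{cor}

\pf
In the proof of Theorem \ref{main}, take $q=1-\kappa^2$ and use Theorem \ref{weighted} in place of Theorem \ref{step}. Inequality \eqref{tail} is then the assertion.
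\finpf

\end{document}
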